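# Large and moderate deviations principles for the $L^p$ error of recursive kernel estimators: quadratic, Poissonian and linear rates

Claude

*Autonomous unpublished manuscript*

**Abstract:** Mokkadem, Pelletier and Thiam showed that, at a point and in the uniform norm, the large deviations of the recursive kernel estimator are quadratic for the derivatives of a density but not for the density itself. We determine what becomes of this dichotomy in $L^p$, $1\le p<\infty$. For a derivative of order $k$ in dimension $d$ and for $p\ge2$, the rate function is quadratic if $kp>d$ and Poissonian if $kp=d$. If $kp<d$, it is linear and does not depend on the density, and the deviation is produced by a single copy of the differentiated kernel. For $p<2$ the threshold is $k=d(1-1/p)$. We also treat all the scales between the typical and the maximal size of the error.

**Key words and phrases:** Recursive kernel estimation; Density derivatives; $L^p$ error; Large and moderate deviations principles; Condensation

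## 1 Introduction

Consider independent observations $X_1,X_2,\ldots$ drawn from a bounded density $f$ on $\mathbb R^d$, a kernel $K$, and bandwidths $h_n\to0$. The recursive estimator of Wolverton and Wagner (1969) is
$$f_n(x)=\frac1n\sum_{i=1}^n\frac1{h_i^d}K\Big(\frac{x-X_i}{h_i}\Big).$$
Given a multi-index $[\alpha]$, one estimates $\partial^{[\alpha]}f$ by $\partial^{[\alpha]}f_n$. We write
$$k=|\alpha|\ge0,\qquad G=\partial^{[\alpha]}K,\qquad \Delta_n=\partial^{[\alpha]}f_n-\partial^{[\alpha]}f .$$

Mokkadem, Pelletier and Thiam (2006) obtained the pointwise and uniform large deviations of $\Delta_n$ and observed a dichotomy. The rate function is of Poisson type when $k=0$, and it is quadratic as soon as $k\ge1$. Mokkadem, Pelletier and Worms (2005) treat the nonrecursive Rosenblatt estimator, and Slaoui (2013) other recursive density estimators. We ask whether the dichotomy is a property of the estimator or of the norm: *for which $p$, $k$ and $d$ are the large deviations of $\|\Delta_n\|_p$ quadratic?*

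The earlier work we know on integral norms concerns the Rosenblatt estimator of the density itself. In $L^1$, large deviations were obtained by Louani (2000) and by Lei, Wu and Xie (2003), and moderate deviations by Gao (2008). Giné and Mason (2004) study the smaller fluctuations of the integrated squared error around its mean. For general $p$, Goldenshluger and Lepski (2011) prove upper bounds of Bernstein type. They also mention exact asymptotics due to Dümbgen and Fatalov (2002), a paper we have not been able to consult. We know of no earlier appearance of the classification below, for either estimator.

A sequence $(T_n)$ of nonnegative random variables satisfies a large deviations principle (LDP) with speed $\nu_n\to\infty$ and good rate function $J$ when $J$ has compact level sets and, for all Borel sets $B\subset[0,\infty[$, the limit points of $\nu_n^{-1}\log\mathbb P[T_n\in B]$ lie between $-\inf_{B^\circ}J$ and $-\inf_{\overline B}J$.

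Our first result is the LDP for $\|\Delta_n\|_p$. For $p\ge2$, the rate function is quadratic exactly under the Sobolev condition $kp>d$. The dichotomy above thus corresponds to the endpoint $p=\infty$ of a trichotomy. The third regime, which the uniform norm cannot see, occurs when $k<d\min(1/p,1-1/p)$, and there
$$\log\mathbb P\big[\|\Delta_n\|_p\ge\delta\big]\sim-\frac{(d/p-k)\,\delta}{\|G\|_p}\;nh_n^{k+d(1-1/p)}\log\frac1{h_n}.$$
For instance, the $L^2$ error for a first derivative has a quadratic rate function on the line, a Poissonian one in the plane, and a linear one when $d\ge3$. For the density itself the rate function is linear for every $1<p<\infty$.

Our second result is the LDP for $v_n\|\Delta_n\|_p$ with a general normalization $(v_n)$. For $1<p<2$ it contains a fourth regime, in which the quadratic and linear mechanisms act together.

Our last result describes the error conditioned on a deviation in the linear regime: it is close in $L^p$ to a single rescaled translate of $G$. The nearest known phenomenon is the giant clique found by Chatterjee and Harel (2020) in random geometric graphs with too many edges, which is analogous to our case $p=2$, $k=0$. The competition between a Gaussian deviation and one large term goes back to Nagaev (1969).

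As in Chatterjee and Dembo (2016), we reduce the probability to an entropy minimization over product measures. Our reduction uses conditional laws as controls, following Dupuis and Ellis (1997), together with martingale inequalities in $L^p$. It involves no covering argument, so it applies at every scale above the typical size of the error.

## 2 Assumptions and Results

Throughout, $p\in[1,\infty[$ is fixed and derivatives are taken in the sense of distributions.

### 2.1 LDP for the $L^p$ error

We use the following assumptions.

**(H1)** $K$ is integrable, $\int K=1$, and $G$ is a bounded integrable function.

**(H2)** $h_n=h(n)>0$, where $h$ is regularly varying with exponent $-a$ and $0<a<1/(d+2k)$.

**(H3)** $f$ is bounded and $\partial^{[\alpha]}f\in L^p$.

**(H4)** If $p<2$, then $\int|x|^\eta\big(f(x)+G(x)^2\big)dx<\infty$ for some $\eta>d(2/p-1)$.

The rate functions are built from one operator. Set $\Omega=\,]0,1]\times\mathbb R^d$ and $G_r=r^{-d-k}G(\cdot/r)$. For a function $\omega$ on $\Omega$, let
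$$A\omega=\int_0^1G_{s^{-a}}*\omega(s,\cdot)\,ds .$$
With $\gamma=(1/p-1/2)_+$, define
$$\sigma_p=\lim_{R\to\infty}R^{-d\gamma}\sup\big\{\|A\omega\|_p:\ \|\omega\|_2\le1,\ \omega=0\text{ outside }]0,1]\times[0,R]^d\big\},\tag{1}$$
and set
$$\Sigma_p^2=\sigma_p^2\,\|f\|_\infty\quad\text{if }p\ge2,\qquad \Sigma_p^2=\sigma_p^2\,\|f\|_{p/(2-p)}\quad\text{if }p<2 .$$
Let $\ell(u)=(1+u)\log(1+u)-u$ for $u\ge-1$. For $p\ge2$ and $\tau\ge0$, set
$$I_p(\tau)=\inf\Big\{\int_\Omega\ell(\omega):\ \omega\ge-1,\ \|A\omega\|_p\ge\tau\Big\}.\tag{2}$$
If the integral in (2) is finite, then $\omega\in L^1+L^2$, so that $A\omega\in L^p$. Finally, with $\widehat K(\xi)=\int e^{-i\xi\cdot x}K(x)dx$, let
$$m(\xi)=|\xi^{\alpha}|^2\int_0^1|\widehat K(s^{-a}\xi)|^2ds .$$

**Proposition 1.** *Assume (H1).*

*(i) The limit (1) exists and $0<\sigma_p<\infty$. For $p\ge2$ it is the norm of $A:L^2(\Omega)\to L^p$, and $\sigma_2^2=\max m$. If $k=0$, $K\ge0$ and $p\le2$, then $\sigma_p=1$.*

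*(ii) For $p\ge2$, the function $I_p$ is finite, continuous and strictly increasing, with*
$$I_p(\tau)\sim\frac{\tau^2}{2\sigma_p^2}\quad(\tau\to0),\qquad I_p(\tau)\sim\frac{\tau\log\tau}{\|G\|_p}\quad(\tau\to\infty).$$

*(iii) There is $\tau_c\in[0,\infty[$ such that $I_2(\tau)=\tau^2/(2\sigma_2^2)$ for $\tau\le\tau_c$ and $I_2(\tau)<\tau^2/(2\sigma_2^2)$ for $\tau>\tau_c$. Suppose that $d\ge2$ and that $m$ attains its maximum only at two points $\pm\xi_0\ne0$, near which $\sigma_2^2-m(\xi)\ge c|\xi\mp\xi_0|^2$ with $c>0$. Then $\tau_c>0$. This is the case for the standard Gaussian kernel when $d=2$ and $[\alpha]=(1,0)$.*

**Theorem 1 (LDP for the $L^p$ error).** *Assume (H1)–(H4) and $(p,k)\ne(1,0)$. Then $(\|\Delta_n\|_p)$ satisfies an LDP with the following speed and good rate function.*

| Case | Speed | Rate function |
|---|---|---|
| $p\ge2$ and $k>d/p$ | $nh_n^{2k+d(1-2/p)}$ | $\delta^2/(2\Sigma_p^2)$ |
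| $p<2$ and $k\ge d(1-1/p)$ | $nh_n^{2k}$ | $\delta^2/(2\Sigma_p^2)$ |
| $p\ge2$ and $k=d/p$ | $nh_n^d$ | $\Vert f\Vert_\infty\, I_p(\delta/\Vert f\Vert_\infty)$ |
| $k<d\min(1/p,1-1/p)$ | $nh_n^{k+d(1-1/p)}\log(1/h_n)$ | $(d/p-k)\,\delta/\Vert G\Vert_p$ |

**Remark.** The excluded pair $(p,k)=(1,0)$ is the setting of Louani (2000), where the speed is $n$. We do not treat it here. In all other cases the rate function is quadratic for every $p$ if $2k>d$. If $2k=d$, it fails to be quadratic only for $p=2$. In that case, under the condition of Proposition 1 (iii), it is exactly quadratic up to a positive threshold and strictly smaller beyond it.

### 2.2 Deviations at a general scale

Let $(v_n)$ be a positive sequence, not necessarily tending to infinity, such that:

**(H5)** i) $v_n^2/(nh_n^{d+2k})\to0$; ii) $h_n^{k+d(1-1/p)}/v_n\to0$; iii) $v_n\|\mathbb E\Delta_n\|_p\to0$.

Conditions i) and ii) place $1/v_n$ between the typical order $(nh_n^{d+2k})^{-1/2}$ of $\|\Delta_n-\mathbb E\Delta_n\|_p$ and the order $h_n^{-k-d(1-1/p)}$ of its deterministic upper bound. Condition iii) can be dropped if $\Delta_n$ is replaced by $\Delta_n-\mathbb E\Delta_n$. Set
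$$N_n=nh_n^d,\quad V_n=h_n^{-d},\quad W_n=V_n^{2\gamma},\quad t_n=\frac{h_n^{k-d/p}}{v_n},\quad\theta_n=\frac{t_n}{W_n\log(eW_n)} .$$
For $p\ge2$ we have $W_n=1$ and $\theta_n=t_n$.

**Theorem 2 (LDP at a general scale).** *Assume (H1)–(H5). In each of the cases below, $(v_n\|\Delta_n\|_p)$ satisfies an LDP with speed $\nu_n=N_nc_n$ and good rate function $J$, and*
$$\lim_{n\to\infty}\nu_n^{-1}\log\mathbb P\big[v_n\|\Delta_n\|_p\ge\delta\big]=-J(\delta)\qquad\text{for all }\delta>0.\tag{3}$$

1. *Quadratic case, $\theta_n\to0$. Here $c_n=t_n^2/W_n$ and $J(\delta)=\delta^2/(2\Sigma_p^2)$.*
2. *Poissonian case, $\theta_n\to1$ and $p\ge2$. Here $c_n=1$ and $J(\delta)=\|f\|_\infty I_p(\delta/\|f\|_\infty)$.*
3. *Mixed case, $\theta_n\to1$ and $p<2$. Here $c_n=t_n\log t_n$ and*
$$J(\delta)=\min\Big\{\frac{x^2}{2\Sigma_p^2}+\frac y{\|G\|_p}:\ x,y\ge0,\ x^p+y^p=\delta^p\Big\}.$$
4. *Linear case, $\theta_n\to\infty$. Here $c_n=t_n\log t_n$ and $J(\delta)=\delta/\|G\|_p$.*

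**Remark.** Up to extracting a subsequence and multiplying $v_n$ by a constant, these cases are exhaustive. In the mixed case, writing $y=b\delta$ shows that $J(\delta)=\delta^2/(2\Sigma_p^2)$ if and only if $\delta$ is at most the positive number
$$\frac{2\Sigma_p^2}{\|G\|_p}\ \min_{0<b\le1}\frac b{1-(1-b^p)^{2/p}} .$$

### 2.3 Shape of the error in the linear case

**Theorem 3 (Condensation).** *In the linear case of Theorem 2, for all $\delta,\varepsilon>0$,*
$$\lim_{n\to\infty}\mathbb P\Bigg[\inf_{z\in\mathbb R^d}\Big\|v_n\Delta_n-\frac{\delta}{h_n^{d/p}\|G\|_p}\,G\Big(\frac{\cdot-z}{h_n}\Big)\Big\|_p>\varepsilon\ \Bigg|\ v_n\|\Delta_n\|_p\ge\delta\Bigg]=0 .$$

**Comment.** Theorems 1–3 and their proofs hold for the Rosenblatt estimator with bandwidth $h_n$, once $G_{s^{-a}}$ is replaced by $G$ in the definition of $A$. For $p\ge2$, scaling and the Cauchy–Schwarz inequality show that the recursive constant $\sigma_p^2$ is at most the Rosenblatt one divided by $1+a(2k+d-2d/p)$. For a given $h_n$, recursion therefore improves the exponent in the first line of Theorem 1. In the last line the two estimators have the same exponent.

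## 3 Proofs

The letter $C$ denotes constants that do not depend on $n$, and $n$ is taken large. Conditions (H5) i) and ii) read
$$V_n^{1/p}N_n^{-1/2}=o(t_n),\qquad t_n=o(V_n).\tag{4}$$
In particular, $p=1$ occurs only in the quadratic case. With $q=\min(p,2)$, we have in all four cases
$$\nu_n\to\infty,\qquad \nu_n^{1/q}=o(N_nt_n).\tag{5}$$
The first relation follows from (4) and $N_n\to\infty$. For $p=1$ the second one is $t_n=o(V_n)$. For $p>1$ it follows from $c_n=O(t_n\log V_n)$ and $N_nt_n\ge V_n^{1/p}$.

We work at the scale of the last bandwidth. The variables $Y_i=X_i/h_n$ have law $\pi_n(dy)=F_n(y)dy/V_n$, where $F_n(y)=f(h_ny)$. Set $\kappa_s=G_{s^{-a}}$, $r_n(s)=h_{\lceil ns\rceil}/h_n$, $\kappa_{n,s}=G_{r_n(s)}$ and
$$\zeta_i=\frac1{N_n}\kappa_{n,i/n}(\cdot-Y_i),\qquad Z_n=\sum_{i=1}^n(\zeta_i-\mathbb E\zeta_i).$$
Then
$$v_n\Delta_n=t_n^{-1}h_n^{-d/p}Z_n(\cdot/h_n)+v_n\mathbb E\Delta_n .\tag{6}$$
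The map $\phi\mapsto h_n^{-d/p}\phi(\cdot/h_n)$ is an isometry of $L^p$, and the last term of (6) tends to $0$ in $L^p$.

A function $u$ on $\Omega$ is a *step function* if $u(s,\cdot)$ depends only on $\lceil ns\rceil$. It is a *control* if moreover $u\ge-1$ and $\int u(s,\cdot)\,d\pi_n=0$ for all $s$. Define
$$A_n\omega=\int_0^1\kappa_{n,s}*\omega(s,\cdot)\,ds,\qquad D_nu=A_n(F_nu),\qquad \mathcal C_n(u)=\int_\Omega F_n\,\ell(u).$$

Let $P=\pi_n^{\otimes n}$, and let $Q$ be another law for $(Y_1,\dots,Y_n)$ with finite relative entropy $H(Q|P)$. Under $Q$, write the conditional law of $Y_i$ given $\mathcal F_{i-1}=\sigma(Y_1,\dots,Y_{i-1})$ as $(1+u_i)\pi_n$. Then $u^Q(s,\cdot)=u_{\lceil ns\rceil}$ is a random control. Since $n=N_nV_n$, the chain rule for entropy gives
$$H(Q|P)=N_n\,\mathbb E_Q\,\mathcal C_n(u^Q).\tag{7}$$
The theorems rest on three propositions, stated under (H1)–(H5).

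**Proposition 2 (Approximation of $Z_n$ under a change of measure).** *For every such $Q$, with $C$ independent of $Q$,*
$$\mathbb E_Q\|Z_n-D_nu^Q\|_p\le C\Big(V_n^{1/p}N_n^{-1/2}+N_n^{-1}H(Q|P)^{1/q}\Big).$$

**Proposition 3 (Minimal cost).** *In each case of Theorem 2 and for all $\delta>0$,*
$$\lim_{n\to\infty}c_n^{-1}\inf\big\{\mathcal C_n(u):\ u\text{ a control},\ \|D_nu\|_p\ge\delta t_n\big\}=J(\delta).$$

**Proposition 4 (Near-minimizers in the linear case).** *In the linear case, let $u_n$ be controls with $\mathcal C_n(u_n)\le(J(\delta)+o(1))c_n$ and $\|D_nu_n\|_p\ge(\delta-o(1))t_n$. Then there are points $z_n$ such that*
$$t_n^{-1}D_nu_n-\delta\,G(\cdot-z_n)/\|G\|_p\to0\quad\text{in }L^p .$$

**Proof of Theorem 2.** Let $\mathcal E_n=\{v_n\|\Delta_n\|_p\ge\delta\}$. By Proposition 2, (4) and (5),
$$H(Q_n|P)=O(\nu_n)\quad\Longrightarrow\quad \mathbb E_{Q_n}\|Z_n-D_nu^{Q_n}\|_p=o(t_n).\tag{8}$$

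Let $\delta'>\delta$. Proposition 3 provides controls $u_n$ with $\|D_nu_n\|_p\ge\delta't_n$ and $\mathcal C_n(u_n)/c_n\to J(\delta')$. Let $Q_n$ be the product measure with $u^{Q_n}=u_n$. By (6), (7) and (8), $Q_n(\mathcal E_n)\to1$. The standard inequality
$$H(Q_n|P)\ge-Q_n(\mathcal E_n)\log P(\mathcal E_n)-\log2$$
then gives $\limsup\,-\nu_n^{-1}\log P(\mathcal E_n)\le J(\delta')$.

Now let $Q_n=P(\cdot\,|\,\mathcal E_n)$. Its entropy is $-\log P(\mathcal E_n)$, which is $O(\nu_n)$ by what precedes. Let $0<\delta''<\delta$. By (6) and (8), $\|D_nu^{Q_n}\|_p\ge\delta''t_n$ with $Q_n$-probability tending to $1$. Hence (7) and Proposition 3 give $\liminf\,-\nu_n^{-1}\log P(\mathcal E_n)\ge J(\delta'')$.

Since $J$ is continuous, (3) follows. Moreover $J(0)=0$, and $J$ is strictly increasing and unbounded. So every interval $[\delta,\delta'[$ has the same exponential rate as $[\delta,\infty[$, and (3) implies the LDP. $\square$

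**Proof of Theorem 1.** Take $v_n\equiv1$. Then (H5) i) follows from (H2), and (H5) ii) from $(p,k)\ne(1,0)$. The bias $\mathbb E\Delta_n$ is the Cesàro mean of the functions $h_i^{-d}K(\cdot/h_i)*\partial^{[\alpha]}f-\partial^{[\alpha]}f$, which tend to $0$ in $L^p$. This gives (H5) iii). Finally, $\theta_n=h_n^{k-d/p}$ if $p\ge2$, and $\theta_n=h_n^{k-d(1-1/p)}/\log(eW_n)$ if $p<2$. Theorem 2 gives the table. $\square$

**Proof of Theorem 3.** Let $Q_n=P(\cdot\,|\,\mathcal E_n)$. By (3) and (7), the nonnegative variable $\mathcal C_n(u^{Q_n})/c_n$ has $Q_n$-mean tending to $J(\delta)$. We have seen that, for each $\varepsilon>0$, it exceeds $J(\delta)-\varepsilon$ with probability tending to $1$. It therefore converges to $J(\delta)$ in probability. So there is a sequence $\varepsilon_n\to0$ such that, with probability tending to $1$, $u^{Q_n}$ belongs to the set $\mathcal U_n$ of controls satisfying
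$$\mathcal C_n(u)\le(J(\delta)+\varepsilon_n)c_n,\qquad\|D_nu\|_p\ge(\delta-\varepsilon_n)t_n .$$
Proposition 4 applies to every sequence $u_n\in\mathcal U_n$, so its conclusion is uniform on $\mathcal U_n$. We conclude by (6) and (8). $\square$

The propositions require a preliminary lemma. Set
$$S_n=\sup\Big\{\|D_nu\|_p:\ \int_\Omega F_nu^2\le1\Big\}.$$

**Lemma 1 (Convergence of $A_n$).**

1. *We have $\|A_n\|_{1\to p}\le\|G\|_p+o(1)$ and $\|A_n\|_{j\to j}\le C$ for $1\le j\le\infty$, and the same bounds hold for $A$. For $1<j\le p$, $\|A\|_{j\to p}$ is finite and $\|A_n-A\|_{j\to p}\to0$.*
2. *The limit (1) exists, and $\limsup S_n^2/W_n\le\Sigma_p^2$. If $p<2$, then $S_n^2/W_n\to\Sigma_p^2$.*

We prove Lemma 1 in Section 3.1, Propositions 2, 3 and 4 in Sections 3.2, 3.3 and 3.4, and Proposition 1 in Section 3.5. Part (i) of Proposition 1 relies only on Section 3.1, and Part (ii) is used only in the Poissonian case.

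### 3.1 Proof of Lemma 1

Regular variation gives $r_n(s)\to s^{-a}$ and $\inf_sr_n(s)\to1$ (Bingham, Goldie and Teugels (1987), Theorems 1.5.2 and 1.5.3). For $1\le j<\infty$, the map $r\mapsto G_r$ is continuous into $L^j$, and $\|G_r\|_j=r^{-k-d(1-1/j)}\|G\|_j$. Hence
$$\sup_s\|\kappa_{n,s}\|_j\to\|G\|_j,\qquad\|\kappa_{n,s}-\kappa_s\|_j\to0\quad\text{for each }s.\tag{9}$$
Part 1 follows from Young's inequality in $y$, Hölder's inequality in $s$, and dominated convergence.

If $p\ge2$, translation invariance and density show that the limit (1) is $\|A\|_{2\to p}$. Since $S_n\le\|f\|_\infty^{1/2}\|A_n\|_{2\to p}$, Part 2 follows from Part 1.

Let $p<2$, so that $1/p=1/2+\gamma$. For a family of kernels $\rho=(\rho_s)$ with $|\rho|^2=\int_0^1\|\rho_s\|_1^2ds<\infty$, and for $\varphi\in L^{1/\gamma}$, set
$$S(\rho,\varphi,R)=R^{-d\gamma}\sup_{\|\omega\|_2\le1}\Big\|\int_0^1\rho_s*\big(\varphi(\cdot/R)\,\omega(s,\cdot)\big)ds\Big\|_p .$$
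This is a seminorm in $\rho$ and in $\varphi$, and it is at most $|\rho|\,\|\varphi\|_{1/\gamma}$. We claim that, for some constant $\sigma(\rho)$,
$$\lim_{R\to\infty}S(\rho,\varphi,R)=\sigma(\rho)\,\|\varphi\|_{1/\gamma}.\tag{10}$$
The bound on $S$ is uniform in $R$. By density, we may therefore assume that all the $\rho_s$ vanish outside $[-L,L]^d$, and that $\varphi=\sum_jb_j\mathbf 1_{U_j}$ for finitely many disjoint closed cubes $U_j$ with sides parallel to the axes.

For $U\subset\mathbb R^d$, let $\Gamma(U)^\gamma$ be the norm of $\omega\mapsto\int_0^1\rho_s*\omega(s,\cdot)ds$ from $L^2(]0,1]\times U)$ to $L^p$. The set function $\Gamma$ is increasing, translation invariant, and bounded by a multiple of Lebesgue measure. It is also additive on sets at mutual sup-distance greater than $2L$. Indeed, the corresponding images have disjoint supports, and for $g_j\ge0$,
$$\sup_{\sum w_j^2\le1}\Big(\sum_j|w_jg_j|^p\Big)^{1/p}=\Big(\sum_jg_j^{1/\gamma}\Big)^{\gamma}.$$
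It follows that
$$\Gamma([0,R']^d)\ge\Big\lfloor \frac{R'}{R+3L}\Big\rfloor^d\,\Gamma([0,R]^d).$$
Letting $R'\to\infty$ and then $R\to\infty$ shows that $R^{-d}\Gamma([0,R]^d)$ has a limit, which we call $\sigma(\rho)^{1/\gamma}$. For large $R$, the same argument of disjoint supports gives
$$S(\rho,\varphi,R)^{1/\gamma}=R^{-d}\sum_j|b_j|^{1/\gamma}\,\Gamma(RU_j),$$
and (10) follows.

Taking $\varphi=\mathbf 1_{[0,1]^d}$ shows that the limit (1) exists and equals $\sigma(\kappa)$. Finally, $S_n=V_n^\gamma S(\kappa_n,\sqrt f,1/h_n)$, and $|\kappa_n-\kappa|\to0$ by (9). Thus (10) gives $S_n^2/W_n\to\Sigma_p^2$. $\square$

### 3.2 Proof of Proposition 2

We use two inequalities for martingale differences $(d_i)$. If they are real and $p\ge2$, then (Burkholder (1973), Theorem 21.1)
$$\mathbb E\Big|\sum d_i\Big|^p\le C\,\mathbb E\Big(\sum\mathbb E[d_i^2\,|\,\mathcal F_{i-1}]\Big)^{p/2}+C\sum\mathbb E|d_i|^p.\tag{11}$$
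If they take values in $L^p$, then (Pisier (1975) for $p>1$, and the triangle inequality for $p=1$)
$$\mathbb E\Big\|\sum d_i\Big\|_p^q\le C\sum\mathbb E\|d_i\|_p^q.\tag{12}$$

By construction,
$$Z_n-D_nu^Q=\sum_i\big(\zeta_i-\mathbb E_Q[\zeta_i\,|\,\mathcal F_{i-1}]\big),$$
and $\|\zeta_i\|_p\le C/N_n$. Write this sum as $M'+M''$, where $M'$ and $M''$ are the $Q$-martingales obtained on replacing $\zeta_i$ by $\zeta_i\mathbf 1_{\{u_i(Y_i)\le1\}}$ and by $\zeta_i\mathbf 1_{\{u_i(Y_i)>1\}}$ respectively.

For $u\ge1$ we have $1+u\le6\ell(u)$. Hence $\sum_iQ[u_i(Y_i)>1]\le6H(Q|P)$, and (12) gives
$$\mathbb E_Q\|M''\|_p\le CN_n^{-1}H(Q|P)^{1/q}.$$

The conditional variances of the increments of $M'(y)$ add up to at most
$$2\sum_i\mathbb E_P\,\zeta_i(y)^2=\frac{2g_n(y)}{N_n},\qquad\text{where }g_n=\int_0^1\kappa_{n,s}^2*F_n\,ds .$$
We claim that $\int g_n^{p/2}\le CV_n$. For $p\ge2$ this follows from $\|g_n\|_\infty\le C$ and $\|g_n\|_1\le CV_n$. For $p<2$, (H4) and the boundedness of $(h_i)$ give $\int g_n(y)(1+h_n|y|)^\eta dy\le CV_n$. Since $\eta p/(2-p)>d$, Hölder's inequality yields
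$$\int g_n^{p/2}\le(CV_n)^{p/2}\Big(\int(1+h_n|y|)^{-\eta p/(2-p)}dy\Big)^{1-p/2}\le CV_n .$$

We now bound $\mathbb E_Q|M'(y)|^p$, by Jensen's inequality if $p\le2$ and by (11) if $p>2$, and integrate in $y$. For $p>2$, the last term of (11) contributes at most $CnN_n^{-p}=CV_nN_n^{1-p}\le CV_nN_n^{-p/2}$. In both cases $\mathbb E_Q\|M'\|_p^p\le CV_nN_n^{-p/2}$. $\square$

### 3.3 Proof of Proposition 3

We use the elementary bounds
$$\begin{aligned}
\ell(u)&\ge\frac{u^2}{2(1+T)}&&\text{if }-1\le u\le T,\ T>0,\\
\ell(u)&\ge\frac{\varepsilon|u|}4&&\text{if }|u|\ge\varepsilon,\ 0<\varepsilon\le1,\\
\ell(u)&\ge u(\log u-1)&&\text{if }u>0 .
\end{aligned}\tag{13}$$
For $1<p<2$, treating $|w|\le|z|$ and $|z|\le|w|$ separately gives $\big||z+w|^p-|z|^p-|w|^p\big|\le C|z|^{p-1}|w|$. Therefore
$$\big|\,\|\phi+\psi\|_p^p-\|\phi\|_p^p-\|\psi\|_p^p\,\big|\le C\|\phi\|_\infty^{p-1}\|\psi\|_1.\tag{14}$$

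#### 3.3.1 Lower bound on the cost

Let $u_n$ be controls with $\|D_nu_n\|_p\ge\delta t_n$. We show that $\liminf\mathcal C_n(u_n)/c_n\ge J(\delta)$. Passing to subsequences, we may assume that $\mathcal C_n(u_n)=O(c_n)$. In the quadratic case we may also assume that $t_n/W_n$ either tends to $0$ or is bounded away from $0$. The second alternative forces $W_n\to\infty$, hence $t_n\to\infty$, and it forces $p>1$ by (4). Three situations remain.

*First situation: the quadratic case with $t_n=o(W_n)$.* Here $c_n=o(t_n)$. Fix $\varepsilon\in\,]0,1]$. By Lemma 1 and (13),
$$\|D_n(u_n\mathbf 1_{\{|u_n|>\varepsilon\}})\|_p\le C\varepsilon^{-1}\mathcal C_n(u_n)=o(t_n).$$
So $\|D_n(u_n\mathbf 1_{\{|u_n|\le\varepsilon\}})\|_p\ge(\delta-o(1))t_n$, and
$$\mathcal C_n(u_n)\ge\frac{(\delta-o(1))^2\,t_n^2}{2(1+\varepsilon)S_n^2}.$$
We conclude by Lemma 1 and by letting $\varepsilon\to0$.

*Second situation: the Poissonian case.* Here $t_n\to1$. Set $\omega_n=F_nu_n/\|f\|_\infty\ge-1$. By convexity,
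$$\|f\|_\infty\int_\Omega\ell(\omega_n)\le\mathcal C_n(u_n)\le C .$$
Splitting $\omega_n$ at a level $T>e$ and using (13), we get
$$\|(A_n-A)\omega_n\|_p\le C\sqrt{1+T}\,\|A_n-A\|_{2\to p}+\frac C{\log T-1}.$$
As $T$ is arbitrary, the left side tends to $0$. Thus $\|A\omega_n\|_p\ge\delta/\|f\|_\infty-o(1)$, and we conclude by (2) and the continuity of $I_p$.

*Third situation: all the remaining cases.* Here $p>1$ and $t_n\to\infty$. The ratio $\beta_n=t_n/(W_n\log t_n)$ tends to $0$, $1$ and $\infty$ in the quadratic, mixed and linear cases respectively. In particular $\mathcal C_n(u_n)=O(t_n\log t_n)$. Set
$$\varepsilon_n=(\log t_n)^{-1/2},\qquad T_n=t_n(\log t_n)^{-2/(p-1)},$$
$$u_n'=u_n\mathbf 1_{\{|u_n|\le\varepsilon_n\}},\qquad u_n''=u_n\mathbf 1_{\{u_n>T_n\}} .$$
The intermediate values of $u_n$ are negligible. Indeed, by (13) and $\|A_n\|_{p\to p}\le C$,
$$\|D_n(u_n-u_n'-u_n'')\|_p^p\le CT_n^{p-1}\varepsilon_n^{-1}\mathcal C_n(u_n)=O\big(t_n^p(\log t_n)^{-1/2}\big).\tag{15}$$
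Let $x_n=\|D_nu_n'\|_p/t_n$ and $y_n=\|G\|_p\|F_nu_n''\|_1/t_n$. Since $\log T_n\sim\log t_n$, (13) and Lemma 1 give
$$\frac{\mathcal C_n(u_n)}{t_n\log t_n}\ge(1-o(1))\Big(\beta_n\frac{x_n^2}{2\Sigma_p^2}+\frac{y_n}{\|G\|_p}\Big).\tag{16}$$
So $(y_n)$ is bounded and $\|D_nu_n''\|_p\le(y_n+o(1))t_n$. By (15), $x_n+y_n\ge\delta-o(1)$.

- In the quadratic case, the left side of (16) is $O(\beta_n)$. Hence $y_n\to0$ and $x_n\ge\delta-o(1)$.
- In the linear case, $x_n\to0$ and $y_n\ge\delta-o(1)$.
- In the mixed case, $\|D_nu_n'\|_\infty\le C$ and $\|D_nu_n''\|_1=O(t_n)=o(t_n^p)$. So (14) and (15) give $x_n^p+y_n^p\ge\delta^p-o(1)$.

In each case (16) yields the lower bound.

#### 3.3.2 Upper bound on the cost

*Normalization.* Let $u_n\ge-1$ be bounded step functions, and set $\mu_n(s)=\int u_n(s,\cdot)\,d\pi_n$. Suppose that
$$\|F_nu_n\|_p=O(t_n),\qquad\sup|\mu_n|\to0,\qquad\|\mu_n\|_{L^p(0,1)}=o(t_nV_n^{-1/p}).\tag{17}$$
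Then $\tilde u_n=(u_n-\mu_n)/(1+\mu_n)$ is a control, and for each $s$,
$$\int\ell(\tilde u_n)\,d\pi_n=\frac{\int\ell(u_n)\,d\pi_n-\ell(\mu_n)}{1+\mu_n},\qquad\tilde u_n-u_n=-\frac{\mu_n(1+u_n)}{1+\mu_n}.$$
Hence $\mathcal C_n(\tilde u_n)\le(1+o(1))\,\mathcal C_n(u_n)$. Since $\|F_n\|_p\le CV_n^{1/p}$, we also have $\|D_n(\tilde u_n-u_n)\|_p=o(t_n)$. It is thus enough to construct step functions that satisfy (17). Note that (17) is stable under addition.

*Localized perturbations.* Let $p>1$. Translating $f$ does not change the infimum in Proposition 3. We may therefore assume that $0$ is a Lebesgue point of $f$, with $f(0)$ as close to $\|f\|_\infty$ as we wish. Then $F_n\to f(0)$ boundedly and locally in $L^1$.

By a *test function* we mean a continuous function with compact support in $[0,1]\times\mathbb R^d$. Given a test function $\omega$, set $u_n(s,y)=t_n\,\omega(\lceil ns\rceil/n,y)$. In the Poissonian case, where $t_n\to1$, omit the factor $t_n$. Then $\sup|\mu_n|=O(t_n/V_n)$, so (17) holds. By Lemma 1, $t_n^{-1}D_nu_n\to f(0)A\omega$ in $L^p$. Moreover,
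$$\frac{\mathcal C_n(u_n)}{c_n}\to
\begin{cases}
f(0)\,\|\omega\|_2^2/2&\text{in the quadratic case with }p\ge2,\\
f(0)\int_\Omega\ell(\omega)&\text{in the Poissonian case, if }\omega\ge-1,\\
f(0)\,\|\omega\|_1&\text{in the linear and mixed cases, if }\omega\ge0 .
\end{cases}$$
We optimize over test functions subject to $f(0)\|A\omega\|_p>\delta$, using the following three facts.

- The supremum of $\|A\omega\|_p/\|\omega\|_2$ over test functions is $\sigma_p$ when $p\ge2$.
- Let $p\ge2$, $\omega\ge-1$ and $\int\ell(\omega)<\infty$. Truncation and mollification give test functions $\omega^{(j)}\ge-1$ with $\int\ell(\omega^{(j)})\to\int\ell(\omega)$ and $\omega^{(j)}\to\omega$ in $L^1+L^2$. In particular $A\omega^{(j)}\to A\omega$ in $L^p$.
- If $\omega\ge0$ concentrates at $(s,y)=(1,0)$, then $A\omega/\|\omega\|_1\to G$ in $L^p$.

Letting $f(0)\to\|f\|_\infty$ settles the quadratic case with $p\ge2$, the Poissonian case and the linear case.

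*Spread perturbations.* Let $p<2$, in the quadratic or the mixed case. Then $\lambda_n=t_nV_n^{-1/p}\to0$. This follows from (4) if $p=1$, and from $t_n=O(V_n^{2/p-1}\log V_n)$ if $p>1$.

By Lemma 1 there are functions $z_n$ with $\int F_nz_n^2\le V_n$ and $\|D_nz_n\|_p\sim\Sigma_pV_n^{1/p}$. Averaging in $s$ over the intervals $](i-1)/n,i/n]$ turns them into step functions with the same properties. Also,
$$\|D_n(z_n\mathbf 1_{\{|z_n|>T\}})\|_p^p\le CT^{p-2}V_n .$$
Given $\varepsilon>0$, we may thus assume that $|z_n|\le T$ for a fixed $T$, and that $\|D_nz_n\|_p\ge(1-\varepsilon)\Sigma_pV_n^{1/p}$.

To make the means small, tile $\mathbb R^d$ by cubes $U_j$ of side $h_n^{-1/2}$, and let $\chi_n$ equal $\pm1$ on each cube. If the signs are independent and uniform, the expectation of $\int_0^1(\int\chi_nz_n\,d\pi_n)^2ds$ is at most
$$T^2\sum_j\pi_n(U_j)^2\le T^2\|f\|_\infty h_n^{d/2}.$$
Fix signs for which this bound holds.

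The function $e_n=D_n(\chi_nz_n)-\chi_nD_nz_n$ is uniformly bounded, and
$$\|e_n\|_1\le2TV_n\int_\Omega|\kappa_{n,s}(x)|\;\mathbb P\big[Y_1\text{ and }Y_1+x\text{ lie in different cubes}\big]\,ds\,dx .$$
The event here requires $X_1$ to lie within $h_n|x|$ of a grid of mesh $h_n^{1/2}$. Its probability tends to $0$ for each $x$, because $f$ is bounded and integrable. By (9) and dominated convergence, $\|e_n\|_1=o(V_n)$, and so $\|e_n\|_p=o(V_n^{1/p})$.

For $x\ge0$, the functions $u_n=x\lambda_n\chi_nz_n/\Sigma_p$ therefore tend to $0$ uniformly and satisfy (17), and
$$\|D_nu_n\|_p\ge(1-\varepsilon-o(1))\,x\,t_n,\qquad\mathcal C_n(u_n)\le(1+o(1))\frac{x^2}{2\Sigma_p^2}\,\frac{t_n^2}{W_n}.$$
This settles the quadratic case with $p<2$.

*The mixed case.* Here $t_n^2/W_n\sim c_n$. Let $x,y\ge0$ with $x^p+y^p>\delta^p$. Take the spread perturbation $u_n'$ with parameter $x$. Take also a nonnegative localized perturbation $u_n''$ with $\|D_nu_n''\|_p/t_n\to y$ and $\lim\mathcal C_n(u_n'')/c_n\le y/\|G\|_p+\varepsilon$.

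The function $u_n''$ vanishes outside a fixed compact set, on which $\ell(u_n'+u_n'')=\ell(u_n'')+O(\log t_n)$. Hence
$$\mathcal C_n(u_n'+u_n'')\le\mathcal C_n(u_n')+\mathcal C_n(u_n'')+o(c_n).$$
By (14),
$$\|D_n(u_n'+u_n'')\|_p^p\ge\big((1-\varepsilon)^px^p+y^p-o(1)\big)\,t_n^p,$$
which exceeds $(\delta t_n)^p$ when $\varepsilon$ is small. Letting $\varepsilon\to0$ and optimizing over $x$ and $y$ completes the proof. $\square$

### 3.4 Proof of Proposition 4

We use the notation of the third situation of Section 3.3.1. By (16), $x_n\to0$ and $y_n\le\delta+o(1)$. Set $w_n=F_nu_n''/t_n\ge0$ and $\phi_n=A_nw_n$. By (15), $t_n^{-1}D_nu_n-\phi_n\to0$ in $L^p$. Hence
$$\delta-o(1)\le\|\phi_n\|_p\le y_n+o(1)\le\delta+o(1).$$
So $\|\phi_n\|_p\to\delta$ and $\|w_n\|_1\to\delta/\|G\|_p$.

Let $\psi_n$ be the unit vector of the dual of $L^p$ with $\langle\psi_n,\phi_n\rangle=\|\phi_n\|_p$. Since
$$\|\phi_n\|_p=\int_\Omega\langle\psi_n,\kappa_{n,s}(\cdot-z)\rangle\,w_n(s,z)\,ds\,dz,$$
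there is a point $(s_n,z_n)$ such that
$$\langle\psi_n,\kappa_{n,s_n}(\cdot-z_n)\rangle\ge\|\phi_n\|_p/\|w_n\|_1=\|G\|_p-o(1).$$
Now $\|\kappa_{n,s_n}\|_p=r_n(s_n)^{-k-d(1-1/p)}\|G\|_p$, where the exponent is negative and $r_n(s_n)\ge1-o(1)$. This forces $r_n(s_n)\to1$, and so $\kappa_{n,s_n}\to G$ in $L^p$.

The functional $\psi_n$ thus takes values tending to $1$ at both unit vectors $\phi_n/\|\phi_n\|_p$ and $G(\cdot-z_n)/\|G\|_p$. Since $L^p$ is uniformly convex for $p>1$, the distance between these vectors tends to $0$. $\square$

### 3.5 Proof of Proposition 1

**(i)** Section 3.1 shows that $\sigma_p$ exists and is finite, and that it is the operator norm when $p\ge2$. Plancherel's theorem gives $\|A^*g\|_2^2=(2\pi)^{-d}\int m|\widehat g|^2$. The function $m$ is continuous and vanishes at infinity, so $\sigma_2^2=\max m$.

The integrable function $\bar\kappa=\int_0^1\kappa_s\,ds$ has Fourier transform $(i\xi)^\alpha\int_0^1\widehat K(s^{-a}\xi)ds$, which is nonzero at some $\xi$ because $\widehat K(0)=1$. For such a $\xi$, let $e(y)=\cos(\xi\cdot y)$, $U=[0,R]^d$ and $\omega=e\mathbf 1_U$. Then
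$$\|A\omega-\mathbf 1_U(\bar\kappa*e)\|_p\le\int|\bar\kappa(x)|\,\|\mathbf 1_{U+x}-\mathbf 1_U\|_p\,dx=o(R^{d/p}).$$
Hence $\|A\omega\|_p\ge cR^{d/p}$ for large $R$, while $\|\omega\|_2\le R^{d/2}$. This proves that $\sigma_p>0$.

If $k=0$, $K\ge0$ and $p\le2$, the choice $\xi=0$ gives $\sigma_p\ge1$. The reverse inequality follows from $\|A\omega\|_p\le\|\omega\|_p\le R^{d\gamma}\|\omega\|_2$.

**(ii)** Repeat the first and third situations of Section 3.3.1, and the localized construction of Section 3.3.2, for an arbitrary sequence $t_n$ tending to $0$ or to $\infty$. Replace $A_n$, $F_n$, $S_n$ and $\Sigma_p$ by $A$, $1$, $\sigma_p$ and $\sigma_p$. No normalization or discretization in $s$ is needed. This gives the two equivalents.

Since $I_p$ is nondecreasing, it follows that $0<I_p(\tau)<\infty$ for $\tau>0$. Convexity of $\ell$ gives $I_p(\lambda\tau)\le\lambda I_p(\tau)$ for $0<\lambda<1$, so $I_p$ is strictly increasing.

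Next, approximate near-minimizers for $\tau_1$ and $\tau_2$ by test functions, translate them far apart in $y$, and add them. The costs add, and so do the $p$-th powers of the norms in the limit. Hence
$$I_p(\tau)\le I_p(\tau_1)+I_p(\tau_2)\qquad\text{whenever }\tau^p<\tau_1^p+\tau_2^p.\tag{18}$$
As $I_p(0+)=0$, this implies that $I_p$ is continuous. Then (18) extends to $\tau^p=\tau_1^p+\tau_2^p$.

**(iii)** Write $\sigma=\sigma_2$. By (18), $I_2(\tau)\le jI_2(\tau/\sqrt j)$ for every integer $j\ge1$. Letting $j\to\infty$ gives $I_2(\tau)\le\tau^2/(2\sigma^2)$. By (18) again, strict inequality at one point implies strict inequality at all larger points. By (ii), the inequality is strict for large $\tau$. This defines $\tau_c$.

Now assume that $d\ge2$ and that $m$ satisfies the stated condition. Let $\tau$ be small, and let $\omega\ge-1$ have finite cost and $\|A\omega\|_2\ge\tau$. Set
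$$\lambda=\tau/\sigma^2,\qquad g=\lambda A\omega/\|A\omega\|_2,\qquad z=A^*g .$$
Then $\|z\|_\infty\le\|G\|_2\lambda\le1$. Since $\ell(\omega)\ge\omega z-(e^z-1-z)$, we get
$$\int_\Omega\ell(\omega)\ge\lambda\tau-\int_\Omega\Big(\frac{z^2}2+\frac{z^3}6+z^4\Big)=\frac{\tau^2}{2\sigma^2}+\frac\Theta2-\int_\Omega\Big(\frac{z^3}6+z^4\Big),\tag{19}$$
where $\Theta=(2\pi)^{-d}\int(\sigma^2-m)|\widehat g|^2\ge0$.

Write $g=g_++g_-+g_0$, where $\widehat g_\pm$ is the restriction of $\widehat g$ to the ball of centre $\pm\xi_0$ and of small fixed radius $\varepsilon<|\xi_0|/3$. Set $z_0=A^*g_0$ and $z_1=z-z_0$. Outside the two balls $\sigma^2-m$ is bounded away from $0$. Therefore
$$\|z_0\|_2^2\le C\Theta,\qquad\|z_0\|_4^4\le\|z_0\|_\infty^2\|z_0\|_2^2\le C\lambda^2\Theta .$$
The functions $\phi_\pm=e^{\mp i\xi_0\cdot y}g_\pm$ satisfy $\|\nabla\phi_\pm\|_2^2\le C\Theta$ and $\|\phi_\pm\|_\infty\le C\lambda$. We apply the Gagliardo–Nirenberg inequality
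$$\int|\phi|^{2+4/d}\le C\|\phi\|_2^{4/d}\|\nabla\phi\|_2^2 .$$
As $2+4/d\le4$, it gives $\|\phi_\pm\|_4^4\le C\lambda^2\Theta$, and hence $\|z_1\|_4^4\le C\lambda^2\Theta$.

No three frequencies from the two balls add up to $0$, so $\int z_1^3=0$. Consequently
$$\Big|\int_\Omega z^3\Big|\le C\|z_0\|_2\big(\|z_0\|_4^2+\|z_1\|_4^2\big)\le C\lambda\Theta .$$
The last integral in (19) is thus at most $C\lambda\Theta$, which is at most $\Theta/2$ for small $\tau$. This proves that $\tau_c>0$.

Finally, take the Gaussian kernel with $d=2$ and $[\alpha]=(1,0)$. Then $m(\xi)=\xi_1^2\,\varphi(|\xi|^2)$, where $\varphi(x)=\int_0^1\exp(-xs^{-2a})ds$. Since $\varphi'<0$, the maximum lies on the axis $\xi_2=0$, where $\partial_2^2m<0$ and $\partial_1\partial_2m=0$ for $\xi_1\neq0$. An integration by parts gives
$$2a\,(x\varphi(x))'=e^{-x}\big((1+2a)\,e^x\varphi(x)-1\big).$$
The function $e^x\varphi(x)$ decreases from $1$ to $0$ and has a negative derivative. So $x\varphi(x)$ has a unique critical point on $]0,\infty[$, and it is a nondegenerate maximum. The condition on $m$ follows. $\square$
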